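# Learning Products of Boolean Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Λ* algorithm of Drews and D'Antoni learns symbolic automata by calling a partitioning function, which generalizes finitely many characters to predicates. Their notion of learnability is preserved by products of alphabet algebras. We ask whether this remains true when the partitioning function must run in polynomial time and converge after polynomially many counterexamples. We prove, with no complexity assumption, that it does not: some Boolean algebra is efficiently learnable although its product with itself is not. We also determine where learnability can stop along the powers of an algebra. If NP = RP, it stops after the first power or never, according to whether the algebra suffers from minterm explosion. If NP ≠ RP, it can stop after any prescribed power. Under the Learning with Errors assumption, the latter holds even against learners with arbitrary hypotheses.

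## 1 Introduction

Symbolic automata label their transitions with predicates from a Boolean algebra, so their characters can be numbers, strings, or records. The Λ* algorithm [10] learns them by confining everything about the alphabet to one subroutine, the *partitioning function*. Drews and D'Antoni show how to combine partitioning functions for two algebras into one for their product. A programmer who can handle each field of a record can thus handle the record.

Their learning classes, however, count only characters, and their quantitative bound for products assumes a suitably chosen supply of counterexamples. We call a partitioning function *efficient* if it runs in polynomial time, possibly using randomness, and needs polynomially many counterexamples however they are chosen. In this paper, we ask: *if one field is efficiently learnable, how many such fields can a record have and remain efficiently learnable?*

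We call this number the *index* of the algebra. One might expect it to be infinite, because the learner for one field already handles every Boolean combination of its predicates. We find two obstructions. The first is combinatorial: if the algebra has superpolynomially many minterms, short hypotheses over its square cannot converge quickly. The second is computational: the label of a tuple can reveal that some field satisfies a predicate without revealing which.

Whichever way the question NP = RP is resolved, one of these obstructions applies to an efficiently learnable algebra. Closure under products therefore fails unconditionally.

Our contributions are:

- An efficient partitioning function for the $d$-th power of any algebra whose predicates can be recovered from sufficiently dense evidence (§ 3).
- For every $d$, an algebra of this kind whose next power is not efficiently learnable unless NP = RP, and a cryptographic variant that defeats arbitrary hypotheses (§ 4).
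- A characterization, by minterms, of the algebras whose powers are learnable with short hypotheses and few counterexamples, and the resulting classification of indices (§ 5).

## 2 Preliminaries

To discuss running time, we fix how predicates are written. PH denotes the polynomial hierarchy.

**Definition 1 (Polynomial Algebra).** A *polynomial algebra* $\mathcal A$ has a nonempty domain $\mathfrak D$ of *characters* and a set of *atoms*, both encoded as binary strings. Each atom denotes a subset of $\mathfrak D$. Predicates are formulas over atoms built with $\bot,\top,\vee,\wedge,\neg$. We require that:

- membership of a character in an atom is decidable in polynomial time;
- each character $u$ has an *equality atom* $[u]$, computable in polynomial time, that denotes $\{u\}$;
- every satisfiable predicate is satisfied by a character of polynomial length;
- the sets of characters and of atoms belong to PH.

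Satisfiability is then in PH, so these algebras are effective.

*Example 1.* The equality and interval algebras over $\mathbb N$ are polynomial. So is the *bit algebra* over $\{0,1\}^*$, which has the equality atoms and the atoms "bit $i$ exists and is 1", with $i$ in unary.

**Definition 2 (Power Algebra).** For $d\ge2$, the algebra $\mathcal A^d$ has domain $\mathfrak D^d$. Its predicates are finite lists of *boxes* $\varphi_1\times\dots\times\varphi_d$, read as unions. We put $\mathcal A^1=\mathcal A$.

This is the product of [10], iterated. Throughout, $d$ is a constant.

A *partition* $c=\varphi_1\dots\varphi_k$ is a list of disjoint predicates, its *classes*, that cover the domain. Its size is its length as a string. A *sample* $L=\ell_1\dots\ell_k$ is a list of disjoint finite sets of characters. It *agrees* with $c$ if $\ell_j\subseteq[\![\varphi_j]\!]$ for all $j$. A *partitioning function* $P$ maps each sample to a partition that agrees with it.

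**Definition 3 (Efficiency).** A *run* of $P$ of length $R$ for a target $c$ is a chain of samples $L_0\subseteq\dots\subseteq L_R$ that agree with $c$, where each $L_{t+1}$ contains a character that $P(L_t)$ puts in the wrong class. The run is *$s$-bounded* if $c$ and all its sample characters have length at most $s$.

We call $P$ *query-efficient* if its output length is polynomial in its input length and its $s$-bounded runs have length polynomial in $s$. We call $P$ *efficient* if it is also computable in bounded-error probabilistic polynomial time.

Runs model the generators of [10], which may add several characters at once. A generator may also split a set of the sample. This happens fewer than $k$ times, and between splits it produces a run for a coarsening of $c$, so we do not model splits separately.

**Definition 4 (Index).** The *index* of $\mathcal A$ is the supremum of the $d$ for which $\mathcal A^d$ has an efficient partitioning function, or 0 if there is no such $d$.

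Freezing the last coordinate turns an efficient partitioning function for $\mathcal A^{d+1}$ into one for $\mathcal A^d$. Hence all powers up to the index are efficiently learnable.

A *minterm* of a set of atoms is a conjunction containing each atom or its negation.

**Definition 5 (Tame Algebra).** $\mathcal A$ is *tame* if there is a polynomial $p$ such that any set of atoms of total length at most $s$ has at most $p(s)$ satisfiable minterms.

The equality and interval algebras are tame. The bit algebra is not.

## 3 Learning Algorithm

We first give a partitioning function for algebras with atoms that may be hard to name, but can be recovered from any large set in which they are dense enough.

### 3.1 Locked Algebras

**Definition 6 (Locked Algebra).** A polynomial algebra is *$\theta$-locked* if its domain is divided into *blocks* and the following hold.

- The block of a character is computable in polynomial time.
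- Besides the equality atoms, there is at most one *hidden atom* $H_\beta$ for each block $\beta$, and there are no other atoms. $H_\beta$ denotes a subset of $\beta$.
- A deterministic polynomial-time procedure *open* takes a nonempty finite subset $W$ of a block $\beta$, and returns $H_\beta$ or fails.
- There is a polynomial $M$ such that, if $H_\beta$ exists and *open* fails on a set $W$ of characters of length at most $s$, then
$$|W\cap H_\beta|\le M(s)+\theta|W|. \tag{1}$$

Any two atoms of a locked algebra are nested or disjoint, so it is tame.

A *test* is a pair $(i,A)$ of a coordinate and an atom. A tuple $z$ *passes* it if $z_i\in A$. Each tuple passes at most $2d$ tests.

A set $N$ of tests divides $\mathfrak D^d$ into *cells* of tuples that pass the same tests of $N$. In each coordinate the pieces are the named singletons, the named hidden atoms minus those singletons, and the rest. So there are at most $(|N|+1)^d$ cells, each a box. We say that $N$ *separates* a sample if no cell contains sample tuples of two classes.

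### 3.2 Algorithm Description

On input $L$, the algorithm keeps a set of *known* atoms, initially the equality atoms. Let $T(z)$ be the set of tests with known atoms that $z$ passes. A *core* is a subset $\pi\subseteq T(z)$ for some sample tuple $z$, and $T(z)\setminus\pi$ is the *petal* of $z$ at $\pi$. All choices below are made in lexicographic order.

1. *Collect.* For every core $\pi$ and class $j$, greedily choose a maximal family $F(\pi,j)\subseteq\ell_j$ of tuples that pass all tests of $\pi$ and have pairwise disjoint petals.
2. *Open.* For every family, coordinate $i$, and block $\beta$, call *open* on the set of $i$-th coordinates of the family that lie in $\beta$, if it is nonempty. If a new atom is returned, make it known and go back to step 1.
3. *Branch.* At each core, call the class with the largest family *dominant*. The *children* of $\pi$ are the cores $\pi\cup\{e\}$, where $e$ lies in the petal of a member of a non-dominant family at $\pi$. Let $Z$ be the union of all cores reachable from $\emptyset$.
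4. *Generalize.* Prune $Z$ to an inclusion-minimal set $N$ that separates $L$. Give each cell of $N$ the class of its sample tuples, or class 1 if it has none.

Each sample tuple contributes at most $4^d$ cores and $d$ blocks, so the algorithm takes polynomial time. Step 4 is justified by the following lemma.

**Lemma 1 (Separation).** *$Z$ separates $L$.*

*Proof.* Let sample tuples $z,z'$ pass the same tests of $Z$. Let $\pi$ be maximal among the reachable cores contained in $T(z)\cap Z=T(z')\cap Z$. It suffices to show that the class $j$ of $z$ is dominant at $\pi$, since the same argument applies to $z'$.

If the petal of $z$ is empty, then $\pi$ fixes every coordinate. Only $z$ passes all its tests, so $j$ is dominant. Otherwise, by maximality of $F(\pi,j)$, the petal of $z$ shares a test $e$ with the petal of some member, possibly $z$ itself. If $j$ were not dominant, $\pi\cup\{e\}$ would be a larger reachable core inside $T(z)\cap Z$. ∎

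### 3.3 Worked Example

Let $d=2$ and $\theta=2/5$, and consider a single block with hidden atom $H$. Let class 1 consist of the pairs with exactly one coordinate in $H$.

Suppose the sample has many class-1 pairs with distinct coordinates. Half of those coordinates lie in $H$, so step 2 recovers $H$. Suppose instead that all class-1 pairs have the same first coordinate $u$. Their family at the empty core then has one member. If class 2 is dominant there, step 3 selects the test $(1,[u])$, which can stand in for $H$.

For triples, the same label guarantees only a third of the coordinates, which is below $\theta$. Section 4 turns this gap into a lower bound.

### 3.4 Convergence

**Lemma 2 (Few Tests).** *Let $\theta d<1$. On every sample of an $s$-bounded run, $|Z|\le b$, where*
$$b=(2dsr+1)^{2d},\qquad r=\left\lceil\frac{s(M(s)+1)}{1-\theta d}\right\rceil .$$

*Proof.* The target has at most $s$ classes and mentions at most $s$ tests. Fix a core $\pi$, and call a coordinate *free* if $\pi$ has no equality test on it. Call a tuple *plain* if it passes all tests of $\pi$ and, on free coordinates, no target test outside $\pi$. All plain tuples pass the same target tests, so they have the same class.

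Let $F$ be a family at $\pi$ with no plain member. Each member passes a target test $(i,A)\notin\pi$ with $i$ free. There are two cases for such a test.

- If $A$ is known, the test lies in the petal of any member that passes it. So at most one member does.
- Otherwise $A=H_\beta$, and *open* failed on the set $W_{i,\beta}$ of $i$-th coordinates of $F$ in $\beta$. Members have distinct $i$-th coordinates, because their equality tests lie in disjoint petals. By (1), at most $M(s)+\theta|W_{i,\beta}|$ members pass the test.

Since $\sum_{i,\beta}|W_{i,\beta}|\le d|F|$, summing gives $|F|\le s(M(s)+1)+\theta d|F|$, and so $|F|\le r$.

Thus at most one family at $\pi$ has more than $r$ members, and if there is one, it is dominant. Each core therefore has at most $2dsr$ children. Each child adds one test, and the depth is at most $2d$. ∎

The set $N$ is recomputed from scratch on every call, so we must also show that it cannot keep changing. We use the skew Bollobás theorem of Frankl [12]: if $|A_a|\le p$, $|B_a|\le q$, $A_a\cap B_a=\emptyset$, and $A_a\cap B_{a'}\ne\emptyset$ for all $a<a'$, then there are at most $\binom{p+q}{p}$ pairs $(A_a,B_a)$.

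**Theorem 1 (Locked Algebra Learnability).** *If $\mathcal A$ is $\theta$-locked and $\theta d<1$, then $\mathcal A^d$ has an efficient partitioning function that is computable deterministically.*

*Proof.* Consider an $s$-bounded run, and let $N_t$ be the set computed on $L_t$. A *conflict* of a sample is the set of all tests, known or not, that distinguish a given pair of its tuples from different classes. Conflicts have size at most $4d$. A set separates the sample exactly when it meets every conflict.

Start with $U=\emptyset$, and scan the elements of $N_0,N_1,\dots$ in order. Whenever $v\in N_t$ is not in $U$, minimality of $N_t$ gives a conflict $A$ of $L_t$ with $A\cap N_t=\{v\}$. Record the pair $(A,\,N_t\setminus\{v\})$ and add the elements of $A$ to $U$.

Consider a later pair, recorded for $v'\in N_{t'}$. The set $A$ is still a conflict of $L_{t'}$, so it meets $N_{t'}$. It does not contain $v'$, because $v'$ was outside $U$. Hence $A$ meets $N_{t'}\setminus\{v'\}$, and Frankl's theorem applies. The final $U$ contains every $N_t$ and satisfies
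$$|U|\le 4d\binom{b+4d}{4d}.$$

Now add the target's tests to $U$. The target and every hypothesis of the run are constant on each cell of $U$. A tuple misplaced at round $t$ therefore lies in a cell containing no tuple of $L_t$. So the run has length at most $(|U|+1)^d$, which is polynomial in $s$. ∎

## 4 Limits of Learnability

Fix $d\ge1$ and a rational $\theta$ with $\frac1{d+1}<\theta<\frac1d$. We construct a locked algebra whose $(d+1)$-st power is hard to learn.

### 4.1 A Decodable Coloring

We need to encode a secret as a coloring of exponentially many points, so that the secret can be recovered from *any* large enough set on which one color is overrepresented.

**Lemma 3 (Coloring).** *There are a polynomial $M_0$, a polynomial-time map $C_\rho(\omega,x)\in\{0,\dots,d\}$, and a polynomial-time procedure* decode *with the following properties. Here $\omega,x\in\{0,1\}^n$, and the seed $\rho$ has length polynomial in $n$.*

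1. *All but a $2^{-n}$ fraction of seeds are* good, *and goodness is in coNP.*
2. *If $\rho$ is good and $W\subseteq\{0,1\}^n$ has at least $M_0(n)$ elements, then* decode$(\rho,W)$ *lists every $\omega$ for which $C_\rho(\omega,\cdot)$ takes some value at least $\theta|W|$ times on $W$.*

*Proof.* **Constants.** Cut $\mathbb R$ at rational points into intervals $I_0,\dots,I_d$, each of standard normal measure less than $\theta$. There are an even integer $\kappa$ and a $\delta>0$ such that any random variable whose first $\kappa$ moments are within $2\delta$ of the normal moments gives each interval probability less than $\theta$. Otherwise, a sequence of exceptions would converge to the normal law in moments, hence in distribution [5, Theorem 30.2], which is impossible. Put
$$\lambda=2(2n)^{\kappa/2},\qquad B=2(\lambda+1),\qquad \gamma=\frac{\delta}{\kappa!\sqrt\kappa}.$$

Let $m$ be the least power of 4 above $C_0n^{\kappa+2}$. We take the constant $C_0\ge1$ large enough that
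$$B\sqrt{\kappa n}\,(1+\ln m)\le\gamma\sqrt m, \tag{2}$$
and that a normalized sum of $m$ independent uniform signs has its first $\kappa$ moments within $\delta$ of the normal moments.

**Construction.** Let $\mathbb F$ be the field with $m$ elements. Read $\omega$ as the coefficients of a polynomial of degree less than $n$, and let $\Gamma_\omega\subseteq\mathbb F^2$ be its graph. Let $\mathcal X$ be the family of nonempty subsets of $\mathbb F^2$ of size at most $\kappa$, and let $D=|\mathcal X|\le m^{2\kappa}$.

The seed is a polynomial of degree less than $4D$ over $\mathrm{GF}(2^{m^2})$. Its value at $x$, read as signs, is a vector $u_x\in\{\pm1\}^{\mathbb F^2}$. For a random seed these vectors are uniform and $4D$-wise independent. Define
$$S_\omega(u)=m^{-1/2}\sum_{p\in\Gamma_\omega}u(p),$$
and let $C_\rho(\omega,x)$ be the index of the interval containing $S_\omega(u_x)$.

**Good seeds.** Let $\chi(u)\in\{\pm1\}^{\mathcal X}$ have coordinates $\chi_X(u)=\prod_{p\in X}u(p)$. Let $\mu_W$ be the average of $\chi(u_x)$ over $x\in W$. Call $\rho$ good if $\|\mu_W\|_2\le B$ for every $W$ of size $4D^2$. This is a coNP condition. By averaging over subsets, it implies the same bound for all larger $W$. We choose $M_0(n)\ge4D^2$.

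For a unit vector $v$, the function $g(u)=\langle v,\chi(u)\rangle$ has degree at most $\kappa$ and $L_2$-norm 1. Hypercontractivity [21, Theorem 9.21] gives $\|g\|_{2n}\le(2n-1)^{\kappa/2}$. By Markov's inequality, $\Pr[|g|>\lambda]\le2^{-2n}$. The probability that $|g(u_x)|>\lambda$ for $4D$ different $x$ is therefore at most $2^{4Dn}2^{-8Dn}$.

Take a $\frac12$-net of the unit sphere with at most $5^D$ points. Except with probability $5^D2^{-4Dn}\le2^{-n}$, no vector of the net has $4D$ such $x$. Since $|g|\le\sqrt D$, every net vector then satisfies
$$\langle v,\mu_W\rangle\le\lambda+\frac{4D\sqrt D}{4D^2}\le\lambda+1 .$$
Hence $\|\mu_W\|_2\le B$, and the seed is good.

**Decoding.** Define weights $y_p\ge0$ by $y_p^2=\sum_{X\ni p}\mu_W(X)^2$, and sort $\mathbb F^2$ by decreasing weight. Given $r$ distinct points, the Guruswami–Sudan algorithm [16] lists in polynomial time all polynomials of degree at most $n$ that pass through more than $\sqrt{nr}$ of them. The procedure *decode* runs it on every prefix of the sorted list and keeps the results that encode some $\omega$.

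Suppose $\omega$ is not listed. Since $\sum_py_p^2\le\kappa B^2$, the point of rank $r$ has weight at most $B\sqrt{\kappa/r}$. The $a$-th point of $\Gamma_\omega$ has rank at least $a^2/n$. By (2),
$$\sum_{p\in\Gamma_\omega}y_p\le\sum_{a=1}^m\frac{B\sqrt{\kappa n}}{a}\le\gamma\sqrt m. \tag{3}$$

For $j\le\kappa$, expand $S_\omega^j=\sum_{X\subseteq\Gamma_\omega,\,|X|\le j}\alpha_X\chi_X$. A sequence of $j$ points contributes to $\alpha_X$ when it consists of $X$ together with $(j-|X|)/2$ repeated pairs. There are at most $j!\,m^{(j-|X|)/2}$ such sequences, so $0\le\alpha_X\le\kappa!\,m^{-|X|/2}$.

A point lies in at most $m^{i-1}$ subsets of $\Gamma_\omega$ of size $i$. By Cauchy–Schwarz and (3),
$$
\begin{aligned}
\Big|\mathop{\mathbb E}_{x\in W}S_\omega(u_x)^j-\alpha_\emptyset\Big|
&\le\kappa!\sum_{p\in\Gamma_\omega}\ \sum_{\substack{X\in\mathcal X\\ p\in X\subseteq\Gamma_\omega}}m^{-|X|/2}\,|\mu_W(X)|\\
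&\le\kappa!\sqrt{\kappa/m}\sum_{p\in\Gamma_\omega}y_p\ \le\ \delta .
\end{aligned}
$$
Here $\alpha_\emptyset$ is the $j$-th moment under uniform signs. So the first $\kappa$ moments of $S_\omega(u_x)$ over $W$ are within $2\delta$ of the normal moments, and every color has frequency less than $\theta$. ∎

### 4.2 Hiding a Satisfying Assignment

For $f:\{0,1\}^n\to\{0,1\}$, define
$$H(\rho,\omega,f)=\{(x,i)\in\{0,1\}^n\times\{0,\dots,d\} : C_\rho(\omega,x)=i\cdot f(x)\}.$$
This set has two properties.

- **(H1)** Exactly one of $(x,0),\dots,(x,d)$ lies in $H$ if and only if $f(x)=1$. Indeed, if $f(x)=0$, then none or all of them do.
- **(H2)** Given a good $\rho$, a circuit for $f$, and a set $W$ of pairs, we can compute in polynomial time a list of *candidates* that contains $\omega$ whenever $|W\cap H|>M_1+\theta|W|$, where $M_1=2(d+1)M_0(n)$.

For (H2), split $W$ into $2(d+1)$ groups according to $(i,f(x))$, and decode the strings $x$ of each group. Within a group, membership in $H$ means having one fixed color. If $\omega$ is never listed, each group has fewer than $M_0(n)$ elements or has less than a $\theta$ fraction in $H$.

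By (H1), we can label certain $(d+1)$-tuples correctly without knowing $\omega$.

**Theorem 2 (Hardness of the Next Power).** *For every $d\ge1$ there is a tame polynomial algebra $\mathcal A$ such that $\mathcal A^d$ has an efficient partitioning function, while $\mathcal A^{d+1}$ has none unless NP = RP.*

*Proof.* There is a block $\beta=(\phi,\rho)$ for each CNF formula $\phi$ on $n$ variables with at most one satisfying assignment and each good seed $\rho$. Its characters are the triples $(\beta,x,i)$. Let $f(x)$ be the first bit of $x$. If $\omega$ satisfies $\phi$, the block has a hidden atom, written $(\beta,\omega)$, that denotes $\{\beta\}\times H(\rho,\omega,f)$. One extra block contains a copy of $\{0,1\}^*$ and has no hidden atom.

The sets of characters and atoms are in coNP. A satisfiable predicate has a short witness: a character that it names, a character in the block of a hidden atom that it names, or a short fresh character of the extra block. So the algebra is polynomial.

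The procedure *open* checks the candidates of (H2) against $\phi$. The algebra is thus $\theta$-locked, and Theorem 1 applies to $\mathcal A^d$.

Suppose $\mathcal A^{d+1}$ has an efficient partitioning function $P$. By Valiant and Vazirani [23], NP = RP follows if we can find the solution $\omega$ of a uniquely satisfiable $\phi$ in randomized polynomial time. Pad $\phi$ with variables forced to 0, so that its length is polynomial in $n$. Choose $\rho$ at random. With high probability, $\beta=(\phi,\rho)$ is a block.

Let the target put a tuple in class 1 if exactly one coordinate lies in $H_\beta$, and in class 2 otherwise. It has $2^{d+1}$ boxes and size polynomial in $n$. By (H1), the tuple
$$z_x=((\beta,x,0),\dots,(\beta,x,d))$$
is in class 1 exactly when $f(x)=1$.

Starting with the empty sample, repeatedly compute $P(L)$, with its error probability reduced by repetition. If $P(L)$ mentions $H_\beta$, read off $\omega$. Otherwise, find $x_0,x_1$ with first bits 0 and 1 such that $P(L)$ names no coordinate of $z_{x_0}$ or $z_{x_1}$. For large $n$, a short scan finds them, because $P(L)$ has polynomial length.

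Both tuples fail every test in $P(L)$, so they receive the same class, and one is misplaced. Add both to $L$ with their correct classes. This builds a run, so it ends after polynomially many rounds, and it can end only by revealing $\omega$. ∎

### 4.3 Arbitrary Hypotheses

In Theorem 2 the learner fails because it cannot name a predicate. With cryptography, we can make the labels themselves unpredictable.

A *lockable obfuscator* [15, 24] takes a circuit $Q$ with $n$-bit outputs, a lock $\omega\in\{0,1\}^n$, and a message $K$. It produces a program $\tilde Q$ that returns $K$ on input $v$ if $Q(v)=\omega$, and fails otherwise. For a uniformly random lock, $\tilde Q$ is computationally indistinguishable from a program simulated from the sizes alone, even to a party that chose $Q$ and $K$.

We need correctness for every choice of the obfuscator's coins. Such obfuscators exist under the Learning with Errors assumption [14], as do pseudorandom functions.

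**Theorem 3 (Unpredictability of the Next Power).** *Assume perfectly correct lockable obfuscation and pseudorandom functions. For every $d\ge1$ there is a tame polynomial algebra $\mathcal A$ such that $\mathcal A^d$ has an efficient partitioning function, but no polynomial-time learner with polynomial-time evaluable hypotheses learns partitions of $\mathcal A^{d+1}$ from polynomially many counterexamples.*

*Proof.* Let $f_K:\{0,1\}^n\to\{0,1\}$ be pseudorandom. Fix a rational $\theta'\in(\theta,1/d)$ and put $M_2=\lceil M_1/(\theta'-\theta)\rceil$. Given $\rho$ and $K$, define a circuit $Q_K$ with two modes.

- On input $(0,\omega')$, it returns $\omega'$.
- On input $(1,W,j)$ with $|W|=M_2$, it returns the $j$-th candidate of (H2) for $f_K$, or $0^n$ if there is none.

A block is a pair $\beta=(\tilde Q,\rho)$, where $\rho$ is good and $\tilde Q$ is a possible obfuscation of some $Q_K$ with some lock $\omega$ and message $K$. The first mode ensures that $\beta$ determines $(\omega,K)$. The hidden atom $(\beta,\omega,K)$ denotes $\{\beta\}\times H(\rho,\omega,f_K)$. Characters and the extra block are as before, and the algebra is again polynomial.

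The procedure *open* fails if $|W|<M_2$. Otherwise it arranges $W$ in a cycle and evaluates $\tilde Q$ on every window of length $M_2$ and every $j$. If an input $v$ yields $K$, it also obtains $\omega=Q_K(v)$. If none does, each window has at most $\theta'M_2$ elements of $H_\beta$, and averaging gives $|W\cap H_\beta|\le\theta'|W|$. The algebra is therefore $\theta'$-locked, and Theorem 1 applies.

Now choose $\rho,\omega,K$ independently at random, and use the target from Theorem 2. The class of $z_x$ is given by $f_K(x)$, so the examples depend on $\omega$ only through $\tilde Q$. Replacing $\tilde Q$ by its simulation changes the learner's behavior negligibly and makes $\beta$ independent of $K$.

By pseudorandomness, the learner then errs on each fresh $z_x$ with probability negligibly different from $1/2$, for any polynomial number of tuples. Returning these errors as counterexamples exceeds every polynomial bound. ∎

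## 5 Composing Algebras

We now set running time aside and determine exactly when products are query-efficient. Together with Theorem 2, this settles our question.

### 5.1 Minterms

**Theorem 4 (Product Learnability).** *For a polynomial algebra $\mathcal A$, the following are equivalent:*

1. *$\mathcal A$ is tame.*
2. *$\mathcal A^2$ has a query-efficient partitioning function.*
3. *Every power of $\mathcal A$ has a query-efficient partitioning function.*

The theorem follows from the next two lemmas. The first adapts the halving method of Bshouty et al. [6].

**Lemma 4 (Halving).** *If $d=1$ or $\mathcal A$ is tame, then $\mathcal A^d$ has a query-efficient partitioning function computable in deterministic polynomial time with an oracle in PH.*

*Proof.* A *classifier* is a list of $k$ formulas over tests. It sends a tuple to the first class whose formula holds, or to class $k$ if none does. Let $\sigma$ be the least length of a classifier that agrees with $L$, and let $V$ be the set of agreeing classifiers of that length. Equality atoms make $\sigma$ polynomial in the length of $L$. Let $n$ be the greatest length of a tuple in $L$, or 0 if $L$ is empty.

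By Stockmeyer's theorem [22], a PH oracle lets us count the members of a set in PH within any fixed relative error. We can thus define a PH property of pairs $(z,j)$, being *popular*, that holds when at least 90% of $V$ sends $z$ to $j$, and fails when less than 70% does.

There are fewer than $2^{n+1}$ popular pairs with $|z|\le n$. By Hoeffding's inequality and a union bound, some list of $13(n+2)$ members of $V$ has a strict majority for each of them. We find the lexicographically first such list with a PH oracle. The output sends a tuple to the class with a strict majority, or to class 1 if there is none. It agrees with $L$.

For $d=1$, we write the output using polynomial-size formulas for majority. For tame $\mathcal A$, we enumerate the satisfiable minterms of the atoms in the list, adding one atom at a time. There are polynomially many, and the output is constant on each product of $d$ minterms, so we can list its boxes.

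Along an $s$-bounded run, $\sigma$ and $n$ are nondecreasing and at most $O(s)$. In a round where neither changes, the misplaced tuple with its true class is not popular, so $V$ loses at least a tenth of its members. Since $1\le|V|\le2^{O(s)}$, the run has length $O(s^2)$. ∎

For the converse we use approximate fingerprints [2] and Kleitman's theorem [18]: a subset of $\{0,1\}^n$ of Hamming diameter at most $2r<n$ has at most $\sum_{i\le r}\binom ni$ elements.

**Lemma 5 (Minterm Explosion).** *If $\mathcal A$ is not tame, then $\mathcal A^2$ has no query-efficient partitioning function.*

*Proof.* Suppose $P$ is one. Let $K\ge2$ be an integer constant, fixed below. For arbitrarily large $s$, there are $m$ atoms of total length at most $s$ with $N>(2s)^{4K^3}$ satisfiable minterms. Put $h=\lceil\log_2s\rceil$ and $n=2K^3h$, so that $N>4^n$.

View the minterms as vectors in $\mathbb F_2^m$ and apply a random affine map to $\mathbb F_2^n$. By Chebyshev's inequality, any given value is missed with probability at most $2^n/N$. So some map misses none.

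Its coordinates are predicates $\xi_1,\dots,\xi_n$. Each is a possibly negated parity of atoms, and has a formula of length $O(s^2)$. For each $x\in\{0,1\}^n$, choose a character $u_x$ on which these predicates take the values $x$. We may take $u_x$ to be a short witness of a minterm.

For $I\in\{1,\dots,n\}^h$, let the target $c_I$ put $(u,v)$ in class 1 if $\xi_i(u)=\xi_i(v)$ for every $i$ in $I$, and in class 2 otherwise. It has at most $4^h\le4s^2$ boxes. Hence there are integers $a\le e$, *independent of $K$*, such that for large $s$:

- runs for $c_I$ on pairs $(u_x,u_y)$ have length less than $s^a$;
- on samples of at most $s^a$ such pairs, $P$ outputs fewer than $s^e$ boxes.

Fix $K=2^{e+1}$. Call $(u_x,u_y)$ *diagonal* if $x=y$, and *far* if $x$ and $y$ differ in at least $(1-1/K)n$ positions.

We claim that a partition with fewer than $s^e$ boxes puts a diagonal pair in class 2 or a far pair in class 1. Otherwise, some box of class 1 contains $(u_x,u_x)$ for all $x$ in a set $Y$ with $|Y|>2^ns^{-e}$. Being a box, it contains $(u_x,u_y)$ for all $x,y\in Y$, so none of these pairs is far. Kleitman's theorem and Hoeffding's inequality give
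$$|Y|\le2^n\exp\!\big(-n/(2K^2)\big)=2^n\exp(-Kh)\le2^ns^{-K},$$
a contradiction.

Start from the empty sample. For $s^a$ rounds, add a pair supplied by the claim, putting diagonal pairs in class 1 and far pairs in class 2. Every $c_I$ agrees on the diagonal pairs. Each far pair rules out at most a fraction $K^{-h}\le s^{-e-1}$ of the sequences $I$. Some $c_I$ therefore agrees with the whole sample, and we have built a run of length $s^a$ for it. ∎

### 5.2 The Index of an Algebra

**Theorem 5 (Index Dichotomy).**

1. *If NP = RP, a polynomial algebra has index $\infty$ if it is tame, and index 1 otherwise.*
2. *If NP ≠ RP, every value in $\{1,2,\dots,\infty\}$ is the index of a tame polynomial algebra.*

*Proof.* If NP = RP, then PH ⊆ BPP [25], so the functions of Lemma 4 are efficient. Together with Lemma 5, this proves the first part. If NP ≠ RP, Theorem 2 supplies every finite value. The equality algebra is 0-locked, so it has index $\infty$ by Theorem 1. ∎

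**Corollary 1.** *There is a polynomial algebra $\mathcal A$ that has an efficient partitioning function, while $\mathcal A\times\mathcal A$ has none.*

*Proof.* If NP = RP, take the bit algebra. Otherwise, take the algebra of Theorem 2 with $d=1$. ∎

**Corollary 2.** *Efficient learnability of $\mathcal A^2$ implies that of $\mathcal A^3$ for all polynomial algebras if and only if NP = RP.*

The partitioning function in Corollary 1 can be computed without randomness if P = NP or NP ≠ RP. In the remaining case, P ≠ NP = RP, our proof needs randomness.

The case distinction will be hard to remove. A tame witness for Corollary 1 would prove NP ≠ RP. A witness that is not tame would rule out pseudorandom functions that have polynomial-size formulas and are secure against circuits. To see this, apply such a function to the values of the atoms, and present characters from many distinct minterms. An efficient partitioning function would misplace few of them, whereas it misplaces about half under random labels.

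## 6 Related Work

**Learning symbolic automata.** Partitioning functions, generators, and the product construction studied here come from Drews and D'Antoni [10]. Their classes restrict neither running time nor hypothesis length, and they measure a partition by its number of disjuncts. Our results concern a finer notion and do not contradict their closure statement. Mens and Maler [20] handle products of ordered alphabets using minimal counterexamples. Irie et al. [17] extend Λ* to Mealy machines. Their partitioning functions satisfy an additional stability condition, which we do not impose.

Argyros and D'Antoni [3] let the learner for the algebra ask membership queries about characters of its choice. Our lower bounds do not cover that interface. Fisman et al. [11] give necessary conditions for learning symbolic automata, and negative results for the propositional algebra. In Theorems 2 and 3 the component algebra is easy, and the difficulty comes entirely from composition.

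**Closure properties of learnable classes.** Alon et al. [1] and Ghazi et al. [13] bound the Littlestone dimension of Boolean combinations of classes. These bounds control mistakes, but not time or hypothesis size.

The closest negative result we know is due to Caulfield and Seshia [7]. They prove an exponential equivalence-query lower bound for products when each hypothesis must be a single box of concepts from the factors. Their factor classes are not closed under Boolean operations. Here the factors are learnable Boolean algebras, and hypotheses may be any lists of boxes or, in Theorem 3, any efficient programs. We know of no earlier characterization by minterms, or separation of each power from the next.

**Techniques.** Section 3 draws on sunflower arguments and on bounds for unions of minimal hitting sets [9]. Using list decoding to recover NP witnesses from partial information is due to Kumar and Sivakumar [19]. Lemma 3 is a form of unbalanced two-source extractor. Its design, in which one source selects bits derived from the other, follows Chattopadhyay and Zuckerman [8]. Ben-Aroya et al. [4] construct related erasure codes explicitly. Our coloring uses a random seed, and the property we need is decoding in time polylogarithmic in the number of points. The use of obfuscation in Theorem 3 resembles the counterexamples to circular security in [15, 24].

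## References

1. N. Alon, A. Beimel, S. Moran, and U. Stemmer. Closure properties for private classification and online prediction. In *COLT*, 2020.
2. D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5(2), 1990.
3. G. Argyros and L. D'Antoni. The learnability of symbolic automata. In *CAV*, 2018.
4. A. Ben-Aroya, D. Doron, and A. Ta-Shma. Near-optimal erasure list-decodable codes. In *CCC*, 2020.
5. P. Billingsley. *Probability and Measure*. Wiley, third edition, 1995.
6. N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 52(3), 1996.
7. B. Caulfield and S. A. Seshia. Modularity in query-based concept learning. arXiv:1911.02714, 2019.
8. E. Chattopadhyay and D. Zuckerman. Explicit two-source extractors and resilient functions. *Ann. of Math.*, 189(3), 2019.
9. P. Damaschke. Parameterized enumeration, transversals, and imperfect phylogeny reconstruction. *Theor. Comput. Sci.*, 351(3), 2006.
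10. S. Drews and L. D'Antoni. Learning symbolic automata. In *TACAS*, 2017.
11. D. Fisman, H. Frenkel, and S. Zilles. Inferring symbolic automata. *Logical Methods in Computer Science*, 19(2), 2023.
12. P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 3(2), 1982.
13. B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Near-tight closure bounds for Littlestone and threshold dimensions. arXiv:2007.03668, 2020.
14. R. Goyal, V. Koppula, S. Vusirikala, and B. Waters. On perfect correctness in (lockable) obfuscation. In *TCC*, 2020.
15. R. Goyal, V. Koppula, and B. Waters. Lockable obfuscation. In *FOCS*, 2017.
16. V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 45(6), 1999.
17. K. Irie, M. Waga, and K. Suenaga. Active learning of symbolic Mealy automata. In *ICTAC*, 2025.
18. D. J. Kleitman. On a combinatorial conjecture of Erdős. *J. Combin. Theory*, 1(2), 1966.
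19. R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. In *CCC*, 1999.
20. I. Mens and O. Maler. Learning regular languages over large ordered alphabets. *Logical Methods in Computer Science*, 11(3), 2015.
21. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
22. L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 14(4), 1985.
23. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 47, 1986.
24. D. Wichs and G. Zirdelis. Obfuscating compute-and-compare programs under LWE. In *FOCS*, 2017.
25. S. Zachos. Probabilistic quantifiers and games. *J. Comput. Syst. Sci.*, 36(3), 1988.
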